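# Exact Utility Maximization under a Rate Constraint and One Perfectly Private Bit Is ∃ℝ-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—The largest utility achievable under perfect privacy is known to be the value of a linear program when the rate constraint is inactive. We study how far this extends, for exact optimization over finite sources with rational probabilities. Under a rate constraint, deciding whether perfect privacy costs any utility is hard for the existential theory of the reals (∃ℝ), even if the private variable is one bit and the problem without privacy has a known solution. Every real algebraic number is needed to write down the optimal mechanisms of some such source. For the Lagrangian form with fixed rational multipliers, we prove matching upper bounds: algebraic numbers always suffice, and comparing the optimal value with a rational combination of logarithms of rationals is in ∃ℝ. This comparison is ∃ℝ-complete whenever the rate multiplier is in [0,1) and the leakage multiplier is positive or infinite, except in the case of the linear program. Comparing the utility per unit of infinitesimal leakage with a rational number is also ∃ℝ-complete. The hardness results use growing alphabets and do not concern approximation.**

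## I. Introduction

An agent holds a random variable (r.v.) $X$ and discloses a randomized function $U$ of it. The recipient is interested in a r.v. $Y$, while a third r.v. $S$ is to be protected. All alphabets are finite, and $(S,Y)-X-U$ is a Markov chain. For a source $\mathbf p=\mathbf p_{SXY}$, Sreekumar and Gündüz [1] study the largest utility at rate $R$ and leakage $\Omega$,

$$J(\mathbf p,R,\Omega):=\max\{I(Y;U):\ I(X;U)\le R,\ I(S;U)\le\Omega\}. \tag{1}$$

This problem contains the *information bottleneck* [2] and the *privacy funnel* [3]. By [1, Proposition 1], it suffices to take $|\mathcal U|\le|\mathcal X|+2$.

Two exact characterizations are given in [1]. First, extending [4], $J(\mathbf p,R,0)$ is the value of a linear program (LP) when $R\ge H(X)$. Its variables are weights on the vertices of the polytope of perfectly private posteriors, so there are at most $|\mathcal X|^2$ of them when $S$ is binary. Second, if $R$, $I(X;Y)$ and $I(X;S)$ are positive, then $J(\mathbf p,R,\Omega)/\Omega$ tends, as $\Omega\to0^+$, to

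$$\Lambda^*(\mathbf p):=\sup_{\mathbf q_X:\ \mathbf q_Y\ne\mathbf p_Y}\frac{D(\mathbf q_Y\|\mathbf p_Y)}{D(\mathbf q_S\|\mathbf p_S)}. \tag{2}$$

Here $\mathbf q_Y=\mathbf p_{Y|X}\mathbf q_X$, $\mathbf q_S=\mathbf p_{S|X}\mathbf q_X$, and a zero denominator gives $\infty$. The explicit computation of $J(\mathbf p,R,0)$ at smaller rates is left open in [1].

Zhong, Assaad and Sreekumar [5] give an iterative method for that regime, with guarantees of convergence to first-order solutions. Bruno and Vaccaro [6] prove that the information bottleneck and the privacy funnel are NP-hard, even to approximate within inverse-polynomial error. When $|\mathcal S|$ grows, the LP case is itself NP-hard by a result of Coban, Shkel and Telatar [7]. These works do not determine the exact complexity of the rate-constrained problem, or the kind of numbers that its solutions require. Even decidability is not immediate, since a direct encoding of entropies leads to Tarski's open problem on the real exponential function (see [8]).

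Our results, all for rational sources, are as follows.

- Deciding whether $J(\mathbf p,R,0)=J(\mathbf p,R,\infty)$ is $\exists\mathbb R$-hard for binary $S$ (Theorem 3). In the reduction, $\mathbf p_{XY}$ and $R$ depend only on a size parameter, the bottleneck value is known, and the LP has polynomial size. The difficulty thus comes from imposing both constraints together.
- Optimal mechanisms can require any given real algebraic number (Proposition 4). This obstruction to a closed form needs no complexity assumption.
- The problem is $\exists\mathbb R$-hard as soon as either hypothesis of the LP is relaxed by a fixed $\varepsilon>0$ (Proposition 5).
- For the Lagrangian form with rational multipliers, and for (2), we prove membership in $\exists\mathbb R$. This gives completeness for (2), and for the Lagrangian in the range stated in the abstract (Theorems 7 and 8).

We prove no approximation gap, and we do not show that the constrained problem (1) belongs to $\exists\mathbb R$. Our hardness proofs need a privacy term and a target $Y\neq X$, so they do not cover the bottleneck or the funnel alone.

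A source in which $Y$ is a random member of a pair $X$ is used in [6], and ours has four members. The idea of realizing arbitrary polynomial systems inside a geometric problem goes back to Mnëv [9].

### A. Notations

Logarithms are to base 2, and $H_b$ is the binary entropy function. Letters of zero probability are discarded. A *mechanism* is a channel $\mathbf p_{U|X}$ with finite output alphabet, and its *posteriors* are the probability mass functions (p.m.f.'s) $\mathbf p_{X|U=u}$. It is *private* if $I(S;U)=0$. Rational numbers are encoded in binary. A *log-form* is a number $\sum_i a_i\log b_i$, given by a list of rationals $a_i$ and $b_i>0$. Rational numbers and entropies of rational p.m.f.'s are log-forms.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of integer polynomial equations and inequalities. It lies between NP and PSPACE. We use two known facts.

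- A problem is in $\exists\mathbb R$ if its positive instances have real witnesses that can be verified in polynomial time on a real RAM, that is, with exact unit-cost arithmetic and comparisons [10].
- It is $\exists\mathbb R$-hard to decide whether rational polynomials $Q_i$ of degree at most two have a common zero in the unit ball [11, Lemma 3.9].

Call $g\in\mathbb Q[\xi_1,\dots,\xi_N]$ *admissible* if it has degree at most four, is nonnegative on $\mathbb R^N$, and has no real zero outside $[-1,1]^N$. With a slack variable $\xi_0$, the polynomial $\sum_iQ_i(\xi)^2+(\|\xi\|^2+\xi_0^2-1)^2$ is admissible. Hence it is $\exists\mathbb R$-hard to decide whether an admissible polynomial has a real zero.

## II. Perfect Privacy

Let $\mathcal Y=\{1,\dots,n\}\times\{\pm1\}$, and call its elements *records*. Let $X$ be a random multiset of four records, let $(Y_1,\dots,Y_4)$ be a uniformly random ordering of $X$, and put $Y=Y_1$. For a p.m.f. $\mathbf q$ on $\mathcal X$, denote the law of the ordering by $\tilde{\mathbf q}$, and define

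$$\Delta(\mathbf q):=4H(\mathbf q_Y)-H(\tilde{\mathbf q})=D(\tilde{\mathbf q}\,\|\,\mathbf q_Y^{\otimes4})\ge0,\qquad C:=\Delta(\mathbf p_X).$$

**Proposition 1.** *For such a source, every mechanism satisfies*

$$4I(Y;U)-I(X;U)=C-\sum_u\mathbf p_U(u)\,\Delta(\mathbf p_{X|U=u})\le C. \tag{3}$$

*Proof:* Since $X$ is a function of the ordering and $U-X-(Y_1,\dots,Y_4)$ holds, $I(X;U)=I(Y_1,\dots,Y_4;U)$. Expanding this and $I(Y;U)$ into entropies gives (3). ■

We call a mechanism *tight* if equality holds in (3), that is, if the four records are i.i.d. under every posterior.

On such posteriors, linear constraints become polynomial equations. For the monomial $P(\mathbf z)=\mathbf z(y_1)\cdots\mathbf z(y_k)$ with $k\le4$, take the usual unbiased estimator

$$\hat P(x):=\Pr\{Y_1=y_1,\dots,Y_k=y_k\mid X=x\},$$

and extend linearly to all polynomials $P$ of degree at most four. Then

$$\Delta(\mathbf q)=0\quad\Longrightarrow\quad\mathbb E_{\mathbf q}\hat P(X)=P(\mathbf q_Y). \tag{4}$$

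For a p.m.f. $\mathbf z$ on $\mathcal Y$ and for $h\in[-1,1]^n$, put

$$h(\mathbf z)_i:=n\big(\mathbf z(i,1)-\mathbf z(i,-1)\big),\qquad \mathbf z_h(i,\sigma):=\frac{1+\sigma h_i}{2n}.$$

Then $h(\mathbf z_h)=h$. Through the linear map $h(\cdot)$, we regard polynomials in $h$ as polynomials in $\mathbf z$. Also define

$$f(h):=\log(2n)-H(\mathbf z_h)=\frac1n\sum_{i=1}^n\Big(1-H_b\big(\tfrac{1+h_i}2\big)\Big)=\frac1{n\ln2}\sum_{i=1}^n\sum_{k\ge1}\frac{h_i^{2k}}{2k(2k-1)}. \tag{5}$$

A finitely supported law $\pi$ on $[-1,1]^n$ *generates* a source: draw $h\sim\pi$, and then four independent records from $\mathbf z_h$. The resulting $\mathbf p_X$ depends only on the moments of $\pi$ of degree at most four. The conditional law of $h$ given $X$ is a tight mechanism, which we call the mechanism of $\pi$. By (3), its rate is

$$4\big(H(Y)-\log(2n)+\mathbb E_\pi f\big)-C. \tag{6}$$

We now fix one pair $(X,Y)$ for each $N\ge1$. Let $n=N+2$, write $h=(h_1,h_2,\xi)$ with $\xi\in\mathbb R^N$, and put

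$$P_0:=h_1^2+h_2^2-4h_1^4.$$

The real curve $P_0=0$, the kampyle of Eudoxus, consists of an isolated point at the origin and two branches with $|h_1|\ge1/2$. The polynomial $P_0$ is irreducible over $\mathbb C$, because $4h_1^2-1$ is not a square. The parametrization $h_1=\frac12\sec\theta$, $h_2=h_1\tan\theta$ shows that rational points are dense on the branches.

Fix, independently of $N$, a set $\mathcal C$ of 17 rational points of the curve with $\frac12\le h_1\le1$ and $\frac14\le h_2\le\frac12$. Let

$$\mathcal B:=\Big\{j/6:\ j\in\mathbb Z_{\ge0}^N,\ \sum\nolimits_ij_i\le6\Big\}.$$

Let $\pi_N$ put mass $7/8$ at the origin and spread mass $1/8$ uniformly over $\mathcal C\times\mathcal B$. In the rest of this section, $\mathbf p_{XY}$ is generated by $\pi_N$. It is rational and computable in time polynomial in $N$.

The next proposition shows that the atoms of $\pi_N$ can be moved onto a nearby hypersurface while the source and the rate are kept exactly fixed.

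**Proposition 2.** *Rationals $R_N$ and $\tau\in(0,1]$ with the following property can be computed in time polynomial in $N$. Let $P(h)$ have degree at most four, coefficient 1 at $h_2^2$, and $\mathbb E_{\pi_N}P=0$. Suppose that for each atom $a$ of $\pi_N$ there is $a'\in[-1,1]^n$ with $P(a')=0$ and $\|a'-a\|_\infty\le\tau^2/4$. Then some law on the points $a'$ generates $\mathbf p_X$, and its mechanism has rate $R_N$.*

*Proof:* Let $M_0$ have one column for each atom of $\pi_N$, listing the values at that atom of all monomials of degree at most four except $h_2^2$. The constant monomial is included.

We first show that $M_0$ has full row rank. Let $Q$ have degree at most four and vanish on $\mathcal C\times\mathcal B$. By Newton interpolation on $\mathcal B$, $Q(c,\cdot)\equiv0$ for each $c\in\mathcal C$. Hence the coefficient of each monomial in $\xi$ is a polynomial in $(h_1,h_2)$ that vanishes on $\mathcal C$. By Bézout's theorem, it is divisible by $P_0$. Comparing degrees shows that $Q$ is a constant multiple of $P_0$. If $Q$ has no $h_2^2$ term, it is therefore zero.

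Form $M$ by appending to $M_0$ the row of values $f(a)\in[0,1]$. Fix $c\in\mathcal C$. Let $\mathbf v$ have entries $(-1)^j\binom6j$ at the atoms $(c,j/6,0,\dots,0)$, $0\le j\le6$, and zeros elsewhere. This vector takes a sixth difference, so $M_0\mathbf v=0$. All powers in (5) have nonnegative sixth differences at these nodes, and the sixth power alone gives

$$\sum_a\mathbf v(a)f(a)\ge\frac{6!}{6^6\cdot30\,n\ln2}>\frac1{2000\,n}.$$

By Gaussian elimination, compute a rational right inverse of $M_0$ and its norm $K_0$ from $\ell_\infty$ to $\ell_1$. Correcting the last coordinate with a multiple of $\mathbf v$, where $\|\mathbf v\|_1=64$, gives a right inverse $M^+$ of $M$ with

$$\|M^+\mathbf y\|_1\le K\|\mathbf y\|_\infty,\qquad K:=K_0+128000\,n(1+K_0).$$

Let $\mathbf w$ be the weight vector of $\pi_N$, let $w_{\min}$ be its least entry, and put $\tau:=w_{\min}/(4K)$. Let $R^\circ$ be the value of (6) for $\pi_N$, and compute a rational $R_N$ with $|R_N-R^\circ|\le4\tau$. This needs only polynomially many digits of logarithms of rationals.

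Now let $M'$ be formed like $M$ from the points $a'$. The monomials are 4-Lipschitz on the cube in the maximum norm, and $|H_b(r)-H_b(r')|\le H_b(|r-r'|)\le2\sqrt{|r-r'|}$. So every entry of $M'-M$ is at most $\tau$ in absolute value. It follows that $\|M'M^+-I\|_{\infty\to\infty}\le\tau K\le1/4$, and hence $\|(M'M^+)^{-1}\|_{\infty\to\infty}\le2$.

Obtain $\mathbf y$ from $M\mathbf w$ by adding $(R_N-R^\circ)/4$ to the last coordinate, and set

$$\mathbf w':=\mathbf w+M^+(M'M^+)^{-1}(\mathbf y-M'\mathbf w).$$

Then $M'\mathbf w'=\mathbf y$. Since $\|\mathbf y-M'\mathbf w\|_\infty\le2\tau$, we have $\|\mathbf w'-\mathbf w\|_1\le4K\tau=w_{\min}$, and so $\mathbf w'\ge0$.

Thus $\mathbf w'$ defines a law $\pi'$ on the points $a'$ whose moments of degree at most four agree with those of $\pi_N$, except possibly at $h_2^2$. That moment agrees as well, because $\mathbb E_{\pi'}P=0=\mathbb E_{\pi_N}P$. Hence $\pi'$ generates $\mathbf p_X$, and its rate is $R_N$ by (6). ■

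Applying Proposition 2 with $P=P_0$ and $a'=a$, and using (3), solves the problem without privacy:

$$J(\mathbf p,R_N,\infty)=\kappa_N:=(R_N+C)/4. \tag{7}$$

We next use one private bit to replace the isolated point of the curve by the zero set of an arbitrary admissible polynomial.

**Theorem 3.** *Given an admissible $g$ in $N$ variables, one can construct in polynomial time a rational channel $\mathbf p_{S|X}$ with $\mathcal S=\{0,1\}$ such that the source $\mathbf p=\mathbf p_{XY}\mathbf p_{S|X}$ has the following properties.*

*(i) If $g$ has a real zero, there is a tight private mechanism of rate $R_N$.*

*(ii) Every tight private mechanism has a posterior that is sent to a real zero of $g$ by a linear map with rational coefficients.*

*(iii) $J(\mathbf p,R_N,0)=\kappa_N$ if and only if $g$ has a real zero.*

*In particular, for rational sources with binary $S$ and rational $R$, deciding whether $J(\mathbf p,R,0)=J(\mathbf p,R,\infty)$ is $\exists\mathbb R$-hard.*

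*Proof:* Let $\|g\|$ be the sum of the absolute values of the coefficients of $g$. Put

$$\delta:=\frac{\tau^2}{2^{11}(1+\|g\|)},\qquad g_\delta(\xi):=\delta^5g(\xi/\delta),\qquad\beta:=\frac{\mathbb E_{\pi_N}g_\delta}{\mathbb E_{\pi_N}h_1^4}.$$

On the cube, $0\le g_\delta\le\delta\|g\|\le\tau^2/2^{11}$. Since $\mathbb E_{\pi_N}h_1^4\ge1/128$, we get $0\le\beta\le\tau^2/16$. Define

$$P(h):=h_1^2+h_2^2-(4+\beta)h_1^4+g_\delta(\xi). \tag{8}$$

The choice of $\beta$ gives $\mathbb E_{\pi_N}P=0$. Let

$$\mathbf p_{S|X}(1|x):=\tfrac12+\gamma\hat P(x),\qquad\gamma:=\frac1{2+2\max_x|\hat P(x)|}.$$

By (4), applied to the mechanism of $\pi_N$, the bit $S$ is uniform. For any tight mechanism, write $h^u:=h(\mathbf p_{Y|U=u})$. By (4) again, $\Pr\{S=1\mid U=u\}=\frac12+\gamma P(h^u)$. Thus a tight mechanism is private if and only if

$$P(h^u)=0\quad\text{for all }u. \tag{9}$$

To prove (i), let $g(\xi^*)=0$. Move the origin to $(0,0,\delta\xi^*)$, which is a zero of $P$ at distance at most $\delta\le\tau^2/4$. In every other atom $(h_1,h_2,\xi)$, replace $h_2$ by

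$$h_2':=\sqrt{h_2^2+\beta h_1^4-g_\delta(\xi)}.$$

The radicand differs from $h_2^2\ge1/16$ by at most $\tau^2/16$. Hence $h_2'$ is real, $|h_2'-h_2|\le\tau^2/4$, and the new point lies in the cube. It is a zero of $P$ because the old point is a zero of $P_0$. Proposition 2 and (9) now give (i).

To prove (ii), apply (4) to the polynomial $h_1^2$, both for the given mechanism and for that of $\pi_N$. This yields

$$\sum_u\mathbf p_U(u)(h^u_1)^2=\mathbb E_{\pi_N}h_1^2\le\tfrac18.$$

So some $h^u=(h_1,h_2,\xi)$ has $h_1^2\le1/8$. At this point $h_1^2-(4+\beta)h_1^4\ge0$, and (8) and (9) force $g_\delta(\xi)=0$. Hence $\xi/\delta$ is a zero of $g$, and it is a rational linear function of $\mathbf p_{X|U=u}$.

Finally, by (3), a mechanism with rate at most $R_N$ has utility at most $\kappa_N$, with equality exactly when it is tight and has rate $R_N$. So (iii) follows from (i) and (ii), and the last assertion follows from (7). ■

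For a rational source, the LP of [1] has a rational optimal mechanism. Under a rate constraint, no proper subfield of the real algebraic numbers suffices.

**Proposition 4.** *For every real algebraic number $\alpha$, there are a rational source with binary $S$ and a rational $R$ such that the entries of every mechanism attaining $J(\mathbf p,R,0)$ generate a field containing $\alpha$.*

*Proof:* After multiplying by a nonzero rational, assume $|\alpha|<1$. Let $\sum_{i=0}^dc_it^i$ be the minimal polynomial of $\alpha$. Let $[a,b]\subset[-1,1]$ be an interval with rational endpoints that contains $\alpha$ and no other root. Take

$$g=\Big(c_0+\sum_{i=1}^dc_i\xi_i\Big)^2+\sum_{i=1}^{d-1}(\xi_{i+1}-\xi_1\xi_i)^2+\big(\xi_{d+1}^2-(\xi_1-a)(b-\xi_1)\big)^2.$$

This polynomial is admissible and has a real zero, and each real zero has $\xi_1=\alpha$. For the source of Theorem 3 at rate $R_N$, every optimal mechanism is therefore tight and private. Its posteriors lie in the field generated by its entries, so Theorem 3(ii) completes the proof. ■

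**Example 1.** *If $\alpha$ is the real root of $t^5-t-1$, no optimal mechanism can be written in radicals. For a quantitative version, apply Theorem 3 to*

$$g=(\xi_1-\tfrac12)^2+\sum_{i=1}^{N-1}(\xi_{i+1}^2-\xi_i)^2.$$

*Every zero satisfies $\xi_N^{2^{N-1}}=1/2$. By Eisenstein's criterion, every optimal mechanism has a posterior whose entries generate a field of degree at least $2^{N-1}$ over $\mathbb Q$. Here $|\mathcal S|=2$, $|\mathcal Y|=2N+4$ and $|\mathcal X|=\binom{2N+7}4$.*

The LP assumes $R\ge H(X)$ and $\Omega=0$. The next result shows that hardness begins arbitrarily close to this case. It also covers the model, discussed in [1], in which the agent sees $S$.

**Proposition 5.** *Fix a rational $\varepsilon\in(0,1)$. For rational $\mathbf p$ and log-forms $R,\Omega,\kappa$, deciding whether $J(\mathbf p,R,\Omega)\ge\kappa$ is $\exists\mathbb R$-hard under each of the following restrictions:*

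*(i) $\Omega=0$, $S$ is binary and $R\ge(1-\varepsilon)H(X)$;*

*(ii) $R=H(X)$ and $\Omega\le\varepsilon$;*

*(iii) $\Omega=0$ and $S$ is a binary function of $X$.*

*Proof:* We modify the source of Theorem 3.

(i) Let $Z$ be an independent Bernoulli r.v. with parameter $\eta=2^{-k}$, where $k=\lceil\varepsilon^{-1}\lceil\log|\mathcal X|\rceil\rceil$. Let $(X',Y')=(X,Y)$ if $Z=1$, and let both be a blank symbol otherwise. Put $R=H(Z)+\eta R_N$ and $\kappa=H(Z)+\eta\kappa_N$. Then

$$H(X')-R\le\eta\log|\mathcal X|\le\varepsilon\eta k\le\varepsilon H(X').$$

If $g$ has a zero, use the mechanism of Theorem 3(i) when $Z=1$, and release the blank otherwise. This is private and attains $(R,\kappa)$. Conversely,

$$4I(Y';U)-I(X';U)=3I(Z;U)+\eta\big[4I(Y;U|Z=1)-I(X;U|Z=1)\big]\le3H(Z)+\eta C,$$

and the right side equals $4\kappa-R$. A private mechanism attaining $(R,\kappa)$ must therefore reveal $Z$ and be tight on $\{Z=1\}$. Its restriction to that event is private, so $g$ has a zero.

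(ii) Choose a rational $\theta\in(0,1/2]$ with $\Omega:=\theta R_N\le\varepsilon$, and put $\kappa=\kappa_N$. Let $S'$ equal $X$, $S$ or a blank, with probabilities $\theta$, $\theta$ and $1-2\theta$. Here and below, such a choice is made independently and is included in the output. Then $I(S';U)=\theta(I(X;U)+I(S;U))$. By (3), utility at least $\kappa_N$ needs $I(X;U)\ge R_N$. The leakage constraint then holds exactly when $I(X;U)=R_N$ and $I(S;U)=0$, so Theorem 3(iii) applies.

(iii) Let the agent observe $X'=(X,S)$, and take $(R,\kappa)=(R_N,\kappa_N)$. Since $S-X-Y$ holds, so does $U-X-Y$, and (3) remains valid. The rate is $I(X;U)+I(S;U|X)$, so utility $\kappa_N$ forces $I(S;U|X)=0$. The question reduces to Theorem 3(iii). ■

## III. Privacy-Utility Trade-off

We now consider the supporting planes of the rate-utility-leakage region,

$$L_{\lambda,\mu}(\mathbf p):=\max_U\ \{I(Y;U)-\lambda I(X;U)-\mu I(S;U)\},\qquad\lambda\ge0,\quad\mu\in[0,\infty]. \tag{10}$$

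For $\mu=\infty$, the last term is omitted and the maximum is over private mechanisms. Up to scaling, this is the objective of [5]. The LP of [1] is $L_{0,\infty}$. Data processing gives $L_{\lambda,\mu}=0$ for $\lambda\ge1$, so we assume $\lambda<1$.

The upper bounds rest on the fact that, at a stationary point, the objective is a rational multiple of the logarithm of a rational function. A similar simplification underlies Muroga's formula for channel capacity [12].

Let $\Pi=\{\mathbf w\ge0:A\mathbf w=\mathbf b\}$ be a rational polytope. Let $\ell_j$ be linear forms with nonnegative rational coefficients, and let $c_j$ be rationals such that $\sum_jc_j\ell_j$ is constant on $\Pi$. Put

$$F(\mathbf w):=\sum_jc_j\,\phi(\ell_j(\mathbf w)),\qquad\phi(t):=t\log t. \tag{11}$$

Let $\Pi_T$ be the set of points of $\Pi$ with support exactly $T$. On $\Pi_T$, each $\ell_j$ is either identically zero or everywhere positive. A *power product* is a product of integer powers of the positive forms, with exponents written in binary.

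**Proposition 6.** *If $\Pi_T\ne\emptyset$, one can compute in polynomial time a positive integer $k$ and power products $\rho_0,\dots,\rho_d$ such that the set*

$$\Sigma_T:=\{\mathbf w\in\Pi_T:\ \rho_1(\mathbf w)=\dots=\rho_d(\mathbf w)=1\}$$

*contains every maximizer of $F$ with support $T$, and $F=k^{-1}\log\rho_0$ on $\Sigma_T$.*

*Proof:* Drop the forms that vanish on $\Pi_T$. Compute a rational point $\bar{\mathbf w}\in\Pi_T$ by linear programming. Also compute a rational basis $\mathbf v_1,\dots,\mathbf v_d$ of

$$V:=\{\mathbf v:A\mathbf v=0,\ \operatorname{supp}\mathbf v\subseteq T\}.$$

From any point of $\Pi_T$ one can move both ways along any $\mathbf v\in V$. Hence $\sum_jc_j\ell_j(\mathbf v)=0$, and the derivative of $F$ along $\mathbf v$ is

$$\sum_jc_j\,\ell_j(\mathbf v)\log\ell_j(\mathbf w). \tag{12}$$

At a maximizer this vanishes for each $\mathbf v_i$. Clearing denominators and exponentiating turns these conditions into $\rho_i(\mathbf w)=1$, $1\le i\le d$.

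At any $\mathbf w\in\Sigma_T$, (12) vanishes on all of $V$, and in particular for $\mathbf v=\bar{\mathbf w}-\mathbf w$. Therefore

$$F(\mathbf w)=\sum_jc_j\,\ell_j(\bar{\mathbf w})\log\ell_j(\mathbf w).$$

The coefficients are now fixed rationals. Clearing their denominators gives $k$ and $\rho_0$. ■

**Theorem 7.** *Fix a rational $\lambda\in[0,1)$, and fix $\mu\ge0$ rational or infinite. The following hold for rational sources.*

*(i) Some optimal mechanism in (10) has algebraic entries, and $2^{L_{\lambda,\mu}(\mathbf p)}$ is algebraic. Deciding whether $L_{\lambda,\mu}(\mathbf p)$ is at least a given log-form is in $\exists\mathbb R$.*

*(ii) If $\mu>0$ and $(\lambda,\mu)\ne(0,\infty)$, this problem is $\exists\mathbb R$-complete. Moreover, for each real algebraic $\alpha$, there is a source for which the entries of every optimal mechanism generate a field containing $\alpha$. When $\lambda>0$, both statements hold with binary $S$.*

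*(iii) If $(\lambda,\mu)=(0,\infty)$, some optimal mechanism is rational and has polynomial bit length.*

*Proof:* (i) Let $\Pi$ be the polytope of mechanisms with $|\mathcal X|+2$ outputs. If $\mu=\infty$, include the linear equations $\mathbf p_{U|S}(u|s)=\mathbf p_U(u)$. For $Z\in\{S,X,Y\}$,

$$I(Z;U)=\sum_{z,u}\mathbf p_Z(z)\,\phi(\mathbf p_{U|Z}(u|z))-\sum_u\phi(\mathbf p_U(u)).$$

So the objective has the form (11), with $\sum_jc_j\ell_j=0$.

Let $T$ be the support of an optimal mechanism. By Proposition 6, $\rho_0$ attains its maximum on $\Sigma_T$, and every point where it does so is an optimal mechanism. These points form a nonempty semialgebraic set defined over $\mathbb Q$. By the Tarski–Seidenberg principle, such a set contains a point with algebraic coordinates. At that point, $2^{L_{\lambda,\mu}}=\rho_0^{1/k}$ is algebraic.

For membership in $\exists\mathbb R$, let the threshold be $\sum_ia_i\log b_i$, and take a mechanism $\mathbf w$ as the witness. The verifier checks $\mathbf w\in\Pi$, finds its support $T$, and computes the data of Proposition 6. It then checks

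$$\mathbf w\in\Sigma_T\qquad\text{and}\qquad\rho_0(\mathbf w)^{k'}\ge\prod_ib_i^{kk'a_i},$$

where $k'>0$ is a common denominator of the $a_i$. Repeated squaring evaluates all powers in polynomially many real operations. An accepted witness meets the threshold, and an optimal mechanism is accepted whenever the threshold can be met.

(ii) Suppose first that $\lambda>0$. Put $a=\min\{\lambda,1-\lambda\}$ and $b=\lambda-a/4$, so that $b>0$ and $a+b\le1$. As in [6], we adjust the multiplier by changing the target. In the source of Theorem 3, let $Y'$ equal $Y$, $X$ or a blank, with probabilities $a$, $b$ and $1-a-b$. The objective becomes

$$\tfrac a4\big(4I(Y;U)-I(X;U)\big)-\mu I(S;U).$$

This is at most the log-form $aC/4$, with equality exactly for tight private mechanisms. Theorem 3 gives hardness, and the polynomial in the proof of Proposition 4 gives the claim about $\alpha$.

If $\lambda=0$ and $0<\mu<\infty$, let $S'$ equal $X$ with probability $\theta=1/(2+2\mu)$, and $S$ otherwise. Then

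$$\mu I(S';U)=\mu\theta I(X;U)+\mu(1-\theta)I(S;U).$$

Since $0<\mu\theta<1$, the preceding case applies.

(iii) This follows from the LP of [1]. Directly, $I(Y;U)$ is convex on the rational polytope $\Pi$, so its maximum is attained at a vertex. ■

It remains to treat the slope (2). Its quadratic approximation near $\mathbf p_X$ is a generalized eigenvalue, but the slope itself is as hard as the full Lagrangian problem.

**Theorem 8.** *For rational sources with $I(X;Y)>0$ and $I(X;S)>0$, with no bound on $|\mathcal S|$, deciding whether $\Lambda^*(\mathbf p)\ge c$ for a given rational $c>0$ is $\exists\mathbb R$-complete.*

*Proof:* We first prove membership. The function $F(\mathbf q)=D(\mathbf q_Y\|\mathbf p_Y)-cD(\mathbf q_S\|\mathbf p_S)$ has the form (11) on the simplex, with forms $\mathbf q_Y(y)/\mathbf p_Y(y)$ and $\mathbf q_S(s)/\mathbf p_S(s)$. For a zero-sum vector $\mathbf a$ and $Z\in\{Y,S\}$, put

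$$\mathbf a_Z=\mathbf p_{Z|X}\mathbf a,\qquad\chi_Z(\mathbf a)=\sum_z\frac{\mathbf a_Z(z)^2}{\mathbf p_Z(z)}.$$

We claim that $\Lambda^*\ge c$ if and only if at least one of the following holds:

(a) some zero-sum $\mathbf a$ has $\mathbf a_Y\ne0$ and $\chi_Y(\mathbf a)\ge c\chi_S(\mathbf a)$;

(b) some $\mathbf q$ in one of the sets $\Sigma_T$ has $\mathbf q_Y\ne\mathbf p_Y$ and $F(\mathbf q)\ge0$.

Condition (b) is sufficient by definition. Condition (a) is sufficient by taking $\mathbf q=\mathbf p_X+t\mathbf a$ with $t\to0$.

Conversely, suppose that $\Lambda^*\ge c$ and (a) fails. Then $\mathbf a_S=0$ implies $\mathbf a_Y=0$, so $\mathbf a_Y$ is a linear function of $\mathbf a_S$. The quotient $\chi_Y/\chi_S$ therefore attains a maximum $c'$, and $c'<c$. By Taylor expansion, the ratio in (2) is at most $c'+o(1)$ as $\mathbf q_S\to\mathbf p_S$. Away from $\mathbf q_S=\mathbf p_S$ the ratio is continuous. So the supremum is attained at some $\mathbf q$, and this point has $\mathbf q_Y\ne\mathbf p_Y$ and $F(\mathbf q)\ge0$.

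If $\max F=0$, this $\mathbf q$ maximizes $F$. If $\max F>0$, every maximizer has $\mathbf q_Y\ne\mathbf p_Y$. In both cases Proposition 6 gives (b), which proves the claim. Both (a) and (b) can be verified on a real RAM as in Theorem 7.

For hardness, let $g$ be admissible in $N$ variables. Take the four-record source with $n=N+1$ and i.i.d. uniform records, and write $h(\mathbf z)=(t,\xi)$. Let $P_1,\dots,P_m$ be the following polynomials in $\mathbf z$, all of degree at most four:

$$t(1-t),\qquad\xi_i(1-t)\ \ (i\le N),\qquad t^4g(\xi/t),\qquad\mathbf z(i,1)+\mathbf z(i,-1)-\tfrac1n\ \ (i\le n).$$

They all vanish at $\mathbf p_Y$, where their joint differential is injective. Their other common zeros in the simplex are exactly the points $\mathbf z_{(1,\xi)}$ with $g(\xi)=0$.

Choose a rational $\gamma>0$ with $\gamma|\hat P_j|\le1/2$ for all $j$. The private variable $S$ consists of a uniform index $j\in\{0,\dots,m\}$ and a second component. For $j=0$ the second component is $X$. For $j\ge1$ it is a bit that equals one with probability $\frac12+\gamma\hat P_j(X)$.

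Under $\mathbf p_X$ these bits are uniform. Let $d_j(\mathbf q)$ be the divergence of the $j$th bit from uniform under $\mathbf q$. Since $D(\mathbf q\|\mathbf p_X)=4D(\mathbf q_Y\|\mathbf p_Y)+\Delta(\mathbf q)$,

$$(m+1)D(\mathbf q_S\|\mathbf p_S)=4D(\mathbf q_Y\|\mathbf p_Y)+\Delta(\mathbf q)+\sum_{j=1}^md_j(\mathbf q). \tag{13}$$

If $g(\xi)=0$, let $\mathbf q$ be the law of four independent records from $\mathbf z_{(1,\xi)}$. Then $\Delta(\mathbf q)=0$, and every $d_j(\mathbf q)$ vanishes by (4). Hence $\Lambda^*=(m+1)/4$.

If $g$ has no real zero, $\mathbf p_Y$ is the only common zero of the $P_j$ in the simplex. Compactness and injectivity of the differential then give

$$\sum_jP_j(\mathbf q_Y)^2\ge c_1\|\mathbf q_Y-\mathbf p_Y\|^2\ge c_2D(\mathbf q_Y\|\mathbf p_Y),$$

with positive constants independent of $\mathbf q$. By Pinsker's inequality, $(\mathbb E_{\mathbf q}\hat P_j)^2=O(d_j(\mathbf q))$ and $(\mathbb E_{\mathbf q}\hat P_j-P_j(\mathbf q_Y))^2=O(\Delta(\mathbf q))$, uniformly in $\mathbf q$. Consequently $\Delta(\mathbf q)+\sum_jd_j(\mathbf q)\ge c_3D(\mathbf q_Y\|\mathbf p_Y)$ for some $c_3>0$. By (13), $\Lambda^*\le(m+1)/(4+c_3)$.

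Thus $\Lambda^*\ge(m+1)/4$ if and only if $g$ has a real zero. ■
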